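# Condition Number Thresholds for the Breakdown of Level-Based IC($k$) Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which level of fill guarantees that the incomplete Cholesky factorization IC($k$) of a symmetric positive definite matrix exists, given only its order $n$ and a bound $\kappa>1$ on its condition number. The arithmetic is exact and the ordering is fixed. Up to a factor polynomial in $k+2$, the smallest order at which IC($k$) can break down is
$$\min\Bigl\{\Bigl(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)^{2k+4},\ \exp\Bigl(\frac{\pi^2}{\log\kappa}\Bigr)\Bigr\}.$$
For fixed $k$ and large $n$, breakdown therefore becomes possible when $\kappa-1$ is of order $n^{-1/(2k+4)}$. For $k\ge\log n$ and $n/k\to\infty$, the threshold is $\log\kappa=(\pi^2+o(1))/\log(n/k)$. We also show that, for every $\kappa>1$, every subset of $\{0,\dots,k\}$ is the set of levels at which breakdown occurs for some matrix with condition number at most $\kappa$, order $O(k+1)$ and $O(1)$ entries per row, with constants depending only on $\kappa$.

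**Key words.** level-based incomplete factorization, incomplete Cholesky, breakdown, condition number, triangular truncation, Toeplitz matrices

**MSC codes.** 65F08, 65F35, 65F50, 15A23, 15A60

## 1. Introduction

Large sparse symmetric positive definite (SPD) systems $Ax=b$ are often solved by the conjugate gradient method with a level-based incomplete Cholesky preconditioner, IC($k$). Unlike the complete factorization, IC($k$) can meet a nonpositive pivot in exact arithmetic. Two remedies suggest themselves. One is to improve the conditioning of $A$ by scaling or shifting it. The other is to raise $k$, which brings the pattern closer to that of the complete factor.

Scott and Tůma [15] have recently analysed rounding errors and scaling in IC($k$). Their error bounds assume that the factorization completes, and their double precision experiments show that this depends irregularly on $k$. Of the levels $0,1,2,3,5,10$, the matrix `msc01050` needs a shift at $0$, $2$ and $3$, whereas `s2rmt3m1` needs one only at $10$ [15, §4.4]. Both matrices are ill conditioned, so it is natural to ask whether this is the cause. If the condition number is at most $\kappa$, how high must the level be before breakdown is impossible, and which sets of levels can fail?

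There is a plausible answer. The entries of the complete Cholesky factor decay geometrically with their level, at a rate that depends only on $\kappa$, which suggests that a level of order $\log n$ is enough. We show that this is false for every fixed $\kappa>1$. Decay governs breakdown only until $n$ reaches about $\exp(\pi^2/\log\kappa)$. Beyond this, the level that is needed grows linearly with $n$.

Our results fall into three parts. In Section 3, we give a sufficient condition, involving only $n$, $k$ and $\kappa$, for the IC($k$) factor to exist and to be close to the complete factor. In Section 4, we construct two families of matrices on which IC($k$) breaks down, one from Hadamard matrices and one from Toeplitz matrices. The second family realises any finite set of failing levels, with sparse matrices and condition number as close to $1$ as we wish. In Section 5, we show that the sufficient condition and the constructions match, up to a factor polynomial in $k+2$ in general, and up to an absolute constant when $\kappa$ is near $1$ and $k$ is large in terms of $\kappa$. This also gives the worst-case diagonal shift. Section 2 covers earlier work and notation, and Section 6 summarises the findings.

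## 2. Background and Preliminaries

All matrices that we factorize are real and symmetric. The arithmetic is exact, and there is no reordering or pivot modification.

A *pattern* $\mathcal S$ is a set of positions $(i,j)$, $i\ge j$, that includes the diagonal. The incomplete Cholesky factor $F$ of $A$ with pattern $\mathcal S$ is computed by rows. With $J=\{j<i:(i,j)\in\mathcal S\}$, the off-diagonal part $x=F[i,J]^T$ of row $i$ and the pivot $f_{ii}^2$ are given by
$$F[J,J]\,x=A[J,i],\qquad f_{ii}^2=a_{ii}-\|x\|^2. \tag{2.1}$$
The factorization *breaks down* if a pivot is not positive. By induction on the rows, if a matrix $F$ supported on $\mathcal S$ has positive diagonal and $FF^T$ agrees with $A$ on $\mathcal S$, then there is no breakdown and $F$ is the factor.

A *fill path* from $i$ to $j<i$ is a path in the graph of $A$ whose interior vertices are all less than $j$. Levels are defined by the usual sum rule, as in [15]. By the incomplete fill path theorem of Hysom and Pothen [9],
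$$\mathrm{lev}(i,j)+1=\text{the least number of edges in a fill path from }i\text{ to }j. \tag{2.2}$$
IC($k$) uses the pattern $\mathcal S_k$ consisting of the diagonal and the positions of level at most $k$.

### 2.1. Related work

Meijerink and van der Vorst [12] prove existence for M-matrices. Manteuffel [11] proves it, for every pattern, for symmetric H-matrices with positive diagonal, and in particular for strictly diagonally dominant ones. If the spectrum of $A$ lies in $[1-\varepsilon,1+\varepsilon]$, then $\|A-I\|_\infty\le\varepsilon\sqrt n$. His result therefore gives existence when $\kappa-1$ is below a constant times $n^{-1/2}$, whatever the level. We know of no better earlier guarantee in terms of $n$, $k$ and $\kappa$, other than for levels so high that nothing is discarded.

Kershaw [10] gives a small SPD matrix on which IC(0) fails. Further examples are in [14], and Eijkhout [7] surveys remedies. Wang, Bramley and Gallivan [16] characterise the patterns that are safe for all SPD matrices.

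The closest positive result for other matrices is that of Schäfer, Sullivan and Owhadi [13]. They combine decay of the complete factor with a stability estimate for the incomplete factorization, for matrices arising from elliptic operators and with specially constructed orderings. We follow the same outline, but need a stability estimate for every ordering.

Several of our tools are known. The decay estimate uses the polynomial approximation argument of Demko, Moss and Smith [4], which Benzi and Tůma [3] apply to inverse Cholesky factors. A logarithmic loss in the spectral norm perturbation theory of the Cholesky factor appears in [5, 6]. It comes from triangular truncation, whose norm is asymptotic to $\pi^{-1}\log n$ [1]. Elman [8] relates unstable solves with incomplete factors to the roots of a constant-coefficient recurrence, and Section 4.2 produces this kind of instability inside the factorization.

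### 2.2. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The matrix $B|_{\mathcal S}$ agrees with $B$ on $\mathcal S$ and is zero elsewhere. We write $L=(\ell_{ij})$ for the complete Cholesky factor of $A$ and $L_k$ for its IC($k$) factor. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change.

For $\kappa>1$ and $k\ge0$, put
$$t=\log\kappa,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\frac t4,\qquad P=q^{-(2k+4)},\qquad E=e^{\pi^2/t}. \tag{2.3}$$
Let $N(k,\kappa)$ be the smallest order of an SPD matrix $A$ with $\kappa_2(A)\le\kappa$ on which IC($k$) breaks down. Direct sums with a multiple of the identity then give examples of every larger order.

### 2.3. Scaling

Breakdown is unaffected by replacing $A$ with $DAD$ for a positive diagonal $D$, so the sufficient condition below may be applied to the best conditioned such matrix. In Section 3, $A$ is SPD with $\kappa_2(A)\le\kappa$, and is multiplied by a scalar so that $\lambda_{\min}(A)\lambda_{\max}(A)=1$. Its spectrum then lies in $[e^{-t/2},e^{t/2}]$, and
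$$\|L\|\le e^{t/4},\qquad\|L^{-1}\|\le e^{t/4},\qquad e^{-t/4}\le\ell_{ii}\le e^{t/4}. \tag{2.4}$$
The block $B_j=A[j+1{:}n,\,1{:}j]$ is a submatrix of $A-\cosh(t/2)I$. Hence
$$\|B_j\|\le\sinh(t/2),\qquad L[j+1{:}n,\,1{:}j]=B_j\,L[1{:}j,\,1{:}j]^{-T}. \tag{2.5}$$

## 3. Existence analysis of IC($k$)

### 3.1. Decay of the complete factor

**Lemma 3.1 (Entries of high level).** *If $t\le1$, then $Z=L-L|_{\mathcal S_k}$ satisfies $\|Z\|_F\le10\sqrt{n/P}$.*

*Proof.* Let $A_j=A[1{:}j,\,1{:}j]$. By (2.5), the part of column $j$ of $L$ below the diagonal is $\ell_{jj}B_jA_j^{-1}e_j$. The scaled Chebyshev polynomial of degree $k+1$ gives a polynomial $p$ of degree $k$ with $|1-xp(x)|\le2q^{k+1}$ on $[e^{-t/2},e^{t/2}]$. Thus $\|A_j^{-1}-p(A_j)\|\le2e^{t/2}q^{k+1}$.

If $B_jp(A_j)e_j$ is nonzero in the position belonging to row $i>j$, there is a walk from $i$ to $j$ with at most $k+1$ edges whose vertices after $i$ are all at most $j$. It contains a fill path, so $(i,j)\in\mathcal S_k$ by (2.2). Therefore
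$$\|Ze_j\|\le\ell_{jj}\|B_j\|\,\|A_j^{-1}-p(A_j)\|\le e^{t/4}(\kappa-1)q^{k+1}=e^{t/4}(\sqrt\kappa+1)^2q^{k+2}\le10q^{k+2}.$$
Summing the squares over $j$ gives the result. ∎

### 3.2. Stability of the linearised equations

To pass from decay to existence, we must invert the linearisation at $L$ of the equations that define the incomplete factor. We do this in a norm with exponential weights.

Fix $0<\sigma\le1$, and define
$$\mathcal D(B)=\bigl(e^{-\sigma|i-j|}b_{ij}\bigr),\qquad D=\mathrm{diag}(e^{-\sigma j})_{j=1}^n,\qquad U_\varphi=\mathrm{diag}(e^{\mathrm ij\varphi})_{j=1}^n.$$
The matrix $\mathcal D(B)$ is the average of $U_\varphi^*BU_\varphi$ over $\varphi$ with respect to the Poisson kernel of radius $e^{-\sigma}$. So $\mathcal D$ does not increase the spectral norm of $B$ or of any of its submatrices. On lower triangular matrices $\mathcal D(B)=DBD^{-1}$, so there it preserves products and inverses. Write $\check L=\mathcal D(L)$.

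**Lemma 3.2 (Rotation by the damped factor).** *For every real $v\ne0$, the angle between $v$ and $\check L^Tv$ is at most*
$$\theta=\frac t{2\pi}\log\frac{12}\sigma .$$

*Proof.* Let $L(s)$ be the Cholesky factor of $A^s$ for $0\le s\le1$, and let $\Omega=L(s)^{-1}L'(s)$. Differentiating $L(s)L(s)^T=A^s$ gives
$$\Omega+\Omega^T=Q(\log A)Q^T=:B,\qquad Q=L(s)^{-1}A^{s/2}.$$
Since $Q$ is orthogonal, $\|B\|\le t/2$. Since $\Omega$ is lower triangular, it is the strictly lower triangular part of $B$ plus half the diagonal. From $(1+z)/(1-z)=1+2\sum_{j\ge1}z^j$ we obtain
$$\mathcal D(\Omega)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1+z}{1-z}\,U_\varphi^*BU_\varphi\,d\varphi,\qquad z=e^{-\sigma+\mathrm i\varphi}.$$
Here
$$\Bigl|\frac{1+z}{1-z}\Bigr|^2\le\frac{\cosh^2(\sigma/2)}{\sinh^2(\sigma/2)+\sin^2(\varphi/2)}\le\min\Bigl\{\coth^2\frac\sigma2,\ \frac1{\sin^2(\varphi/2)}\Bigr\}.$$
Split the integral at $|\varphi|=\sigma$. Using $\sigma\coth(\sigma/2)\le2\log3$ and $\cot(\sigma/4)\le4/\sigma$,
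$$\|\mathcal D(\Omega)\|\le\frac t2\cdot\frac1{2\pi}\Bigl(\sigma\coth\frac\sigma2+2\log\cot\frac\sigma4\Bigr)\le\theta .$$

The vector $y(s)=\mathcal D(L(s))^Tv$ is nonzero and satisfies $y'=\mathcal D(\Omega)^Ty$. Hence $y/\|y\|$ moves on the unit sphere with speed at most $\theta$. The result follows because $y(0)=v$ and $y(1)=\check L^Tv$. ∎

Define
$$\mu=1-t-\frac t{\pi^2}\log\frac{12}\sigma=\frac{\log(\sigma E/c_0)}{\log E},\qquad c_0=12e^{\pi^2}. \tag{3.1}$$
If $\mu>0$, then $t<1$ and $\theta<\pi/2$.

**Lemma 3.3 (Stability for every pattern).** *Suppose that $\mu>0$. For any pattern $\mathcal S$ and any $X$ supported on $\mathcal S$, the matrix $\mathcal T(X)=(LX^T+XL^T)|_{\mathcal S}$ satisfies*
$$\|\mathcal T(X)\|_F\ge\mu e^{-2\sigma n}\|X\|_F .$$

*Proof.* Let $Y=DXD$, which is also supported on $\mathcal S$. Then
$$\langle D\mathcal T(X)D,Y\rangle=\langle Y\check L^T+\check LY^T,Y\rangle=\langle Y\check L^T,Y\rangle+\langle\check L,Y^2\rangle. \tag{3.2}$$

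The first term is the sum of $v^T\check Lv$ over the rows $v^T$ of $Y$. We have $\|\check L^{-1}\|\le e^{t/4}$ and $\cos\theta\ge1-2\theta/\pi=\mu+t$. Lemma 3.2 therefore gives
$$\langle Y\check L^T,Y\rangle\ge e^{-t/4}(\mu+t)\|Y\|_F^2\ge\bigl(\mu+\tfrac34t\bigr)\|Y\|_F^2 .$$

For the second term we use Arveson's distance formula [2]. It states that the spectral norm distance from a square matrix $B$ to the upper triangular matrices is $\max_j\|B[j+1{:}n,\,1{:}j]\|$. By (2.5), this maximum is at most $e^{t/4}\sinh(t/2)\le\frac34t$ for $B=L$, and hence also for $B=\check L$. So there is a matrix $W$ with $\|W\|\le\frac34t$ and the same strictly lower triangular part as $\check L$. Taking its real part, we may assume that $W$ is real.

Since $Y^2$ is lower triangular and $\ell_{ii}\ge\frac34\ge w_{ii}$,
$$\langle\check L,Y^2\rangle=\langle W,Y^2\rangle+\sum_i(\ell_{ii}-w_{ii})y_{ii}^2\ge-\tfrac34t\,\|Y\|_F^2 .$$
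Thus (3.2) is at least $\mu\|Y\|_F^2$, and
$$\|\mathcal T(X)\|_F\ge\|D\mathcal T(X)D\|_F\ge\mu\|Y\|_F\ge\mu e^{-2\sigma n}\|X\|_F.\qquad∎$$

### 3.3. A sufficient condition

**Theorem 3.4 (Existence and accuracy of IC($k$)).** *Let $A$ be SPD of order $n$ with $\kappa_2(A)\le\kappa$. Suppose that, for some $0<\sigma\le1$,*
$$\mu>0\qquad\text{and}\qquad400^2\,n\,e^{8\sigma n}\le\mu^4P. \tag{3.3}$$
*Then IC($k$) does not break down and, with the normalisation of Section 2.3,*
$$\|L_k-L\|_F\le40\,\mu^{-1}e^{2\sigma n}\sqrt n\,q^{k+2}.$$

*Proof.* Put $\Gamma=e^{2\sigma n}/\mu\ge1$ and $\zeta=10\sqrt{n/P}$. Then (3.3) gives $\Gamma^2\zeta\le1/40$, and Lemma 3.1 gives $\|Z\|_F\le\zeta$. By Lemma 3.3, $\mathcal T$ is invertible on the space of matrices supported on $\mathcal S_k$, and its inverse has norm at most $\Gamma$. On this space define
$$\Psi(X)=\mathcal T^{-1}\Bigl(\bigl(LZ^T+ZL^T-(X-Z)(X-Z)^T\bigr)\big|_{\mathcal S_k}\Bigr).$$
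If $\|X\|_F\le3\Gamma\zeta$, then $\|X-Z\|_F\le4\Gamma\zeta$ and
$$\|\Psi(X)\|_F\le\Gamma\bigl(2e^{1/4}\zeta+16\Gamma^2\zeta^2\bigr)\le3\Gamma\zeta .$$
By Brouwer's theorem, $\Psi$ has a fixed point $X$ in this ball.

The matrix $F=L-Z+X$ is supported on $\mathcal S_k$, and the fixed point equation says that $(FF^T-A)|_{\mathcal S_k}=0$. Moreover $\|F-L\|_F\le4\Gamma\zeta\le1/10$, so the diagonal of $F$ is positive by (2.4). Hence $F=L_k$. ∎

### 3.4. Interpretation

The discarded entries have total size of order at most $\sqrt n\,q^{k+2}$, and the factorization amplifies them by at most a constant times $e^{2\sigma n}/\mu$. By (3.1), $\sigma$ can be as small as a constant times $1/E$. The exponential factor is therefore harmless until $n$ is of order $E$. For larger $n$, the bound requires $k$ to grow in proportion to $n$. The next section shows that both effects occur.

## 4. Matrices on which IC($k$) breaks down

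Both constructions have the form
$$A=\begin{pmatrix}FF^T&B^T\\B&I\end{pmatrix}, \tag{4.1}$$
where $F$ is lower triangular with positive diagonal. We call the indices of the two blocks *leading* and *trailing*.

Suppose that the pattern $\mathcal S$ contains the support of $F$. The leading block of the incomplete factor is then $F$. For a trailing index $w$, let $J_w$ be the set of leading indices $j$ with $(w,j)\in\mathcal S$. By (2.1), row $w$ of the off-diagonal block $X$ of the factor is zero outside $J_w$, and on $J_w$ it solves
$$F[J_w,J_w]\,x=B[w,J_w]^T. \tag{4.2}$$

**Lemma 4.1 (Bordered matrices).** *Define $X$ by (4.2).*

*(i) If a row of $X$ has norm greater than $1$, or if the trailing part of $\mathcal S$ is full and $\|X\|>1$, the factorization breaks down.*

*(ii) If $\|XX^T\|_\infty<1$, it does not break down.*

*Each conclusion also holds, with the same pattern, for all symmetric matrices sufficiently close to $A$.*

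*Proof.* The trailing pivots are those of the incomplete factorization of $I-XX^T$ with the trailing part of $\mathcal S$. In (i), this matrix has a negative diagonal entry, or it has a negative eigenvalue and is factorized completely. In (ii), it is strictly diagonally dominant with positive diagonal, and Manteuffel's result applies. The leading pivots are positive, so the updated trailing matrix depends continuously on $A$, and each of these properties persists under small perturbations. ∎

We may therefore compute levels in any graph $\mathcal G$ that contains the graph of $A$. To obtain a matrix whose graph is exactly $\mathcal G$, first add a small positive multiple of $I$, which makes the bound $\kappa_2(A)\le\kappa$ strict. Then put sufficiently small nonzero entries on the missing edges. There are only finitely many distinct patterns $\mathcal S_k$, so one perturbation serves for all levels.

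### 4.1. A construction from Hadamard matrices

**Theorem 4.2 (Breakdown at order $O((k+2)P)$).** *For all $k\ge0$ and $\kappa>1$,*
$$N(k,\kappa)\le8(k+3)(1-q)^{-2}P .$$

*Proof.* Let $m$ be the smallest power of $2$ with $m\ge4(1-q)^{-2}P$. Let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, at least half of them positive. Let $H_+$ be obtained by replacing the negative entries with zeros. Testing with the vector of ones gives $\|H_+\|\ge\sqrt m/2$.

Let $R$ be the lower bidiagonal matrix of order $k+2$ with diagonal $1$ and subdiagonal $-q$, and put $\gamma=q(1-q)$. In (4.1) take
$$F=I_m\otimes R,\qquad B=\gamma H\otimes e_1^T .$$
The order of $A$ is $(k+3)m$.

Transforming the trailing coordinates by $H$ reduces $A$, after a permutation, to $m$ copies of
$$\begin{pmatrix}RR^T&\gamma e_1\\ \gamma e_1^T&1\end{pmatrix}.$$
Its Gershgorin intervals have centre $1$ and radius at most $2q-q^2$, or centre $1+q^2$ and radius at most $2q$. They lie in $[(1-q)^2,(1+q)^2]$, so $A$ is SPD with $\kappa_2(A)\le\kappa$.

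The leading vertices form $m$ disjoint paths $p_{a,1},\dots,p_{a,k+2}$, and each trailing vertex is joined to the first vertex of every path. To form $\mathcal G$, join all pairs of trailing vertices, and join $w$ to $p_{a,k+2}$ exactly when $h_{wa}>0$.

A fill path that ends at a leading vertex has no trailing vertex in its interior. So, apart from the added edges, the only fill path from $w$ to $p_{a,j}$ is $w,p_{a,1},\dots,p_{a,j}$. At level $k$, the set $J_w$ thus contains $p_{a,j}$ for all $j\le k+1$, and it contains $p_{a,k+2}$ exactly when $h_{wa}>0$.

By (4.2), each retained entry of $X$ at $(w,p_{a,j})$ is $\gamma q^{j-1}h_{wa}$. Hence
$$XX^T=\gamma^2\sum_{j=0}^kq^{2j}\,I+\gamma^2q^{2k+2}H_+H_+^T,$$
and $\|X\|^2>(1-q)^2m/(4P)\ge1$. Lemma 4.1(i) completes the proof. ∎

### 4.2. A construction from Toeplitz matrices

Equation (4.2) involves a principal submatrix of $F$, which can be exponentially ill conditioned when $F$ is well conditioned. For a power series $g=\sum g_jz^j$, let $T_m(g)$ be the lower triangular Toeplitz matrix with first column $(g_0,\dots,g_{m-1})^T$. Numbering rows and columns from $0$, the submatrix of $T_{2m}(g)$ on the even indices is $T_m(f)$, where
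$$f(z^2)=\tfrac12\bigl(g(z)+g(-z)\bigr).$$
For example, $g=(1+2z/3)^3$ gives $\kappa_2(T_{2m}(g))\le125$, but $f=1+4z/3$, and $\|T_m(f)^{-1}\|\ge(4/3)^{m-1}$.

We call a pair $(g,\xi)$ *$\tau$-admissible* if $g$ is analytic in the open unit disc with real coefficients, and
$$g(0)=1,\qquad e^{-\tau/4}\le|g|\le e^{\tau/4}\ \text{ in the disc},\qquad 0<\xi<1,\qquad f(-\xi)=0.$$

**Lemma 4.3 (Growth on the even indices).** *If $(g,\xi)$ is $\tau$-admissible, the singular values of $T_{2m}(g)$ lie in $[e^{-\tau/4},e^{\tau/4}]$, and*
$$\|T_m(f)^{-1}e_1\|\ge e^{-\tau/4}(1-\xi^2)^{1/2}\xi^{-m}.$$

*Proof.* By Parseval's identity, $\|T_{2m}(g)\|\le\sup|g|$. The same bound applies to $T_{2m}(g)^{-1}=T_{2m}(1/g)$, which proves the first statement.

Let $x(z)$ be the polynomial with coefficient vector $x=T_m(f)^{-1}e_1$. Then $f(z)x(z)=1+\sum_{j\ge m}b_jz^j$, and $\sum b_j^2\le e^{\tau/2}\|x\|^2$ because $|f|\le e^{\tau/4}$. At $z=-\xi$, the Cauchy–Schwarz inequality gives $1\le e^{\tau/4}\|x\|\,\xi^m(1-\xi^2)^{-1/2}$. ∎

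We now arrange that, at each prescribed level, one row of the pattern contains the even indices and omits the odd ones.

**Lemma 4.4 (Selecting the levels).** *Let $0<\tau\le1/6$ and $0<\delta\le1/100$, and let $(g,\xi)$ be $\tau$-admissible. Suppose that $k\ge0$ and $m$ satisfy*
$$\delta^{k+1}e^{-\tau/4}(1-\xi^2)^{1/2}\xi^{-m}>1. \tag{4.3}$$
*For every nonempty $\mathcal K\subseteq\{0,\dots,k\}$ there is an SPD matrix $A$ of order at most $3m+2k+1$, with $\log\kappa_2(A)\le\tau+10\delta$, on which IC($l$) breaks down if and only if $l\in\mathcal K$. If $g$ is a polynomial of degree $d$, each row of $A$ has at most $2d+3+\lceil m/2^{\min\mathcal K}\rceil$ nonzero entries.*

*Proof.* *The graph.* Take vertices $V=\{v_0,\dots,v_{2m-1}\}$, and join $v_a$ to $v_b$ when $0<|a-b|\le d$, where $d=\infty$ if $g$ is not a polynomial. Since $f$ is not constant, $d\ge2$.

Let $Y_0=\{v_0,v_2,\dots,v_{2m-2}\}$. For $j=1,\dots,k$, divide $Y_{j-1}$ into pairs and at most one singleton. Join the members of each group to a new vertex, their parent, and let $Y_j$ be the set of these parents. Thus $|Y_j|=\lceil m/2^j\rceil$. Finally, for each $i\in\mathcal K$, add a trailing vertex $w_i$ joined to every vertex of $Y_i$.

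This defines $\mathcal G$, and the bounds on the order and the row counts follow by counting. The vertices are ordered as $Y_k,\dots,Y_1$, then $v_0,\dots,v_{2m-1}$, then the $w_i$.

*The matrix.* Let $p_0=v_0$, let $p_j$ be the parent of $p_{j-1}$, and put $G=T_{2m}(g)$. In (4.1) take
$$F=\mathrm{diag}(I,G)-\delta\sum_{j=1}^ke_{p_{j-1}}e_{p_j}^T,\qquad B[w_i,:]=\delta e_{p_i}^T .$$
The matrix $F$ is lower triangular, and all nonzero off-diagonal entries of $F$ and $A$ lie on edges of $\mathcal G$. By Lemma 4.3, the spectrum of $\mathrm{diag}(I,GG^T,I)$ lies in $[e^{-\tau/2},e^{\tau/2}]$. The distance from this matrix to $A$ is at most $2e^{\tau/4}\delta+\delta^2+\delta\le4\delta$. So $A$ is SPD, and
$$\log\kappa_2(A)\le\tau+\log\frac{1+4\delta}{1-4e^{1/12}\delta}<\tau+10\delta .$$

*The levels.* Give height $j$ to the vertices of $Y_j$, and height $-1$ to the $v_a$ with $a$ odd. An edge between leading vertices changes the height by at most $1$. A fill path from $w_i$ to a leading vertex first enters $Y_i$ and then stays among the leading vertices. Hence
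$$\mathrm{lev}(w_i,v_{2a})\ge i,\qquad\mathrm{lev}(w_i,v_{2a+1})\ge i+1 .$$
Both are equalities. Descending through the ancestors of $v_{2a}$ gives a fill path, which can be extended by the edge to $v_{2a+1}$. In the same way, $\mathrm{lev}(w_i,p_j)=i-j$ for $j\le i$. At level $l$, therefore,
$$J_{w_i}\cap V=\emptyset\ \ (l<i),\qquad J_{w_i}\cap V=Y_0\ \ (l=i),\qquad J_{w_i}\cap V=V\ \ (l>i).$$

*The factor.* Apply forward substitution to (4.2) for $w_i$. At $p_j$, with $1\le j\le i$, the entry is $\delta^{i-j+1}$ if it is retained. All other entries outside $V$ are zero. The retained entries in $V$ form the vector
$$\delta^{i+1}T_m(f)^{-1}e_1\ \ (l=i),\qquad\delta^{i+1}G^{-1}e_1\ \ (l>i).$$

If $l\in\mathcal K$, row $w_l$ of $X$ has norm greater than $1$, by Lemma 4.3 and (4.3). So IC($l$) breaks down by Lemma 4.1(i).

If $l\notin\mathcal K$, write $X=(X_1\ X_2)$, where $X_2$ consists of the columns in $V$. The absolute row and column sums of $X_1$ are at most $\delta/(1-\delta)$, and row $w_i$ of $X_2$ has norm at most $e^{\tau/4}\delta^{i+1}$. Hence
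$$\|XX^T\|_\infty\le\frac{\delta^2}{(1-\delta)^2}+\frac{e^{\tau/2}\delta^2}{1-\delta}<1,$$
and IC($l$) completes by Lemma 4.1(ii). The perturbation described after that lemma makes the graph equal to $\mathcal G$. ∎

An admissible pair exists for every $\tau>0$. Take
$$g_\tau(z)=\exp\Bigl(\frac\tau\pi\arctan z\Bigr),\qquad\xi_\tau=\tanh^2\frac{\pi^2}{2\tau}. \tag{4.4}$$
The bounds on $|g_\tau|$ hold because $|\mathrm{Re}\arctan z|<\pi/4$ in the disc. Since $\arctan(\mathrm i\rho)=\mathrm i\,\mathrm{artanh}\,\rho$, the corresponding $f$ satisfies
$$f(-\rho^2)=\cos\Bigl(\frac\tau\pi\,\mathrm{artanh}\,\rho\Bigr),\qquad0<\rho<1, \tag{4.5}$$
which vanishes at $\rho^2=\xi_\tau$. With $\rho=e^{-\sigma}$, the angle in (4.5) is $\frac\tau{2\pi}\log\coth(\sigma/2)$. It grows at the same rate as the bound in Lemma 3.2, and this is why the same constant $\pi^2$ appears in the upper and lower bounds.

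**Theorem 4.5 (Breakdown at an order linear in $k$).** *For $k\ge0$ and $0<t\le1/6$,*
$$N(k,\kappa)\le CE\log(PE).$$

*Proof.* Take $\tau=t-t^2$, $\delta=t^2/10$ and the pair (4.4), so that $\tau+10\delta=t$. Put $y=e^{-\pi^2/\tau}$. Since $\pi^2/\tau=\pi^2/t+\pi^2/(1-t)$, we have $1/y\le e^{12}E$.

Also $\xi_\tau=\bigl((1-y)/(1+y)\bigr)^2\le1-y$, so $1-\xi_\tau^2\ge y$ and $\xi_\tau^{-m}\ge e^{ym}$. From $q\le t/4$ we get $\delta\ge q^2$ and $\delta^{k+1}\ge1/P$. Thus (4.3) holds for
$$m=\lceil y^{-1}\log(eP/y)\rceil\le CE\log(PE).$$
Apply Lemma 4.4 with $\mathcal K=\{k\}$, and note that $2k+1\le\log P$. ∎

### 4.3. Sparse matrices with prescribed failing levels

**Theorem 4.6 (Any finite set of levels can fail).** *For every $\kappa>1$ there is a constant $C_\kappa$ with the following property. For every $k\ge0$ and $\mathcal K\subseteq\{0,\dots,k\}$, there is an SPD matrix $A$ with $\kappa_2(A)\le\kappa$, of order at most $C_\kappa(k+1)$ and with at most $C_\kappa$ nonzero entries per row, on which IC($l$) breaks down if and only if $l\in\mathcal K$.*

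*Proof.* We may assume that $t\le1/6$ and that $\mathcal K$ is nonempty. Put $\tau=t/2$ and $\delta=t/20$.

By (4.5), there is a $\rho\in(0,1)$ such that the even part of $g_{\tau/2}$ equals $-1$ at $\mathrm i\rho$. Fix $s\in(\rho,1)$. The Taylor polynomials of $g_{\tau/2}(sz)$ converge uniformly on the closed unit disc. One of them, $g$, therefore satisfies $e^{-\tau/4}\le|g|\le e^{\tau/4}$ and $f(-\rho^2/s^2)<0$. As $f(0)=1$, there is a $\xi$ for which $(g,\xi)$ is $\tau$-admissible. Both $\xi$ and the degree $d$ of $g$ depend only on $\kappa$.

The intervals $[h,2h]$ with $h=2^j-1$, $j\ge0$, partition the nonnegative integers. For each interval that meets $\mathcal K$, apply Lemma 4.4 to $\mathcal K\cap[h,2h]$, with $2h$ in place of $k$. Condition (4.3) holds for some $m\le C'_\kappa(h+1)$. The resulting matrix has order at most $(3C'_\kappa+4)2^j$. Because $h+1\le2^h$, it has at most $2d+4+C'_\kappa$ entries per row.

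Scale these matrices to have smallest eigenvalue $1$ and take their direct sum. Only values with $2^j\le k+1$ occur, so the total order is at most $2(3C'_\kappa+4)(k+1)$. ∎

In particular, for every $\kappa>1$ and all large $n$, there is a single matrix of order $n$, with condition number at most $\kappa$ and at most $C_\kappa$ entries per row, on which the factorization fails at every level up to $n/C_\kappa-1$.

## 5. Breakdown thresholds

### 5.1. The smallest order at which breakdown occurs

Recall that $P=q^{-(2k+4)}$ and $E=\exp(\pi^2/\log\kappa)$.

**Theorem 5.1 (Matching bounds).** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge0$.*

*(i) For every $\kappa>1$,*
$$(k+2)^{-C}\min\{P,E\}\le N(k,\kappa)\le(k+2)^C\min\{P,E\}.$$

*(ii) If $1<\kappa\le e^{1/6}$ and $P\le E^{1/2}$, then $cP\le N(k,\kappa)\le C(k+2)P$.*

*(iii) If $1<\kappa\le e^{1/6}$ and $P\ge E^2$, then $cE\log P\le N(k,\kappa)\le CE\log P$.*

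*Proof.* The upper bounds in (ii) and (iii) follow from Theorems 4.2 and 4.5. For the lower bounds we verify (3.3). With $\sigma=1/n$, it becomes
$$\mu=\frac{\log(E/(c_0n))}{\log E}>0,\qquad n\le c_1\mu^4P,\qquad c_1=400^{-2}e^{-8}. \tag{5.1}$$

(ii) Let $n\le c_14^{-4}P$. Then $n\le E^{1/2}$, so $\mu\ge\frac12-t\pi^{-2}\log c_0\ge\frac14$, and (5.1) holds.

(iii) Take $\sigma=ec_0/E$, which is less than $1$ because $E\ge e^{6\pi^2}$. Then $\mu=1/\log E$. Let $n\le c_2E\log P$, where $8ec_0c_2\le1/4$. Then $e^{8\sigma n}\le P^{1/4}$, and $E\le P^{1/2}$ gives
$$ne^{8\sigma n}\mu^{-4}\le c_2P^{3/4}(\log P)^5 .$$
Since $P^{-1/4}(\log P)^5$ is bounded for $P\ge1$, (3.3) holds when $c_2$ is a sufficiently small absolute constant.

(i) First let $t\le1/6$. If $P\le E^{1/2}$, use (ii). Otherwise $\log E<4(k+2)\log(1/q)$. Since $1/q\le5/t\le\log E$, we have $\log(1/q)\le\sqrt{\log E}$. It follows that
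$$\log E\le16(k+2)^2,\qquad\log P\le8(k+2)^2 .$$
Theorems 4.2 and 4.5 now give $N(k,\kappa)\le C(k+2)^2\min\{P,E\}$. For $n\le E/(ec_0)$ we have $\mu\ge1/\log E$ in (5.1), so
$$N(k,\kappa)\ge\min\Bigl\{\frac E{ec_0},\ \frac{c_1P}{(\log E)^4}\Bigr\}\ge c(k+2)^{-8}\min\{P,E\}.$$

Finally, let $t>1/6$. Then $1\le\min\{P,E\}\le e^{6\pi^2}$, and $1\le N(k,\kappa)\le N(k,e^{1/6})\le C(k+2)$ by Theorem 4.5. In each case, constant factors can be absorbed into a power of $k+2$. ∎

For fixed $\kappa\le e^{1/6}$ and sufficiently large $n$, part (iii) answers the question in the introduction. The highest level at which breakdown is possible lies between two absolute constant multiples of
$$\frac{n\,\exp(-\pi^2/\log\kappa)}{\log(1/q)} .$$

### 5.2. Critical condition numbers and shifts

Let $\kappa_*(n,k)=\inf\{\kappa>1:N(k,\kappa)\le n\}$. IC($k$) completes on every SPD matrix of order $n$ with condition number below $\kappa_*(n,k)$, and no larger number has this property.

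**Corollary 5.2 (Critical condition number).**

*(i) For each fixed $k$ and all sufficiently large $n$,*
$$c\,n^{-1/(2k+4)}\le\kappa_*(n,k)-1\le C\,n^{-1/(2k+4)} .$$

*(ii) If $k\ge\log n$ and $n/k\to\infty$, then*
$$\log\kappa_*(n,k)=\frac{\pi^2+o(1)}{\log(n/k)} .$$

*Proof.* (i) For fixed $k$, $P\le E^{1/2}$ for all $\kappa$ near $1$. With the constants of Theorem 5.1(ii), $N(k,\kappa)>n$ when $P=2n/c$, and $N(k,\kappa)\le n$ when $P=n/(C(k+2))$. The result follows because $q=P^{-1/(2k+4)}$, $\kappa-1\sim4q$, and $(k+2)^{1/(2k+4)}$ is bounded.

(ii) Fix $a>0$ and take $t=a\pi^2/\log(n/k)$, so that $E=(n/k)^{1/a}$ and $q\to0$. Since $P\ge n^{2\log(1/q)}$, eventually $P\ge E^2$. By Theorem 5.1(iii), $N(k,\kappa)$ is of order $k(n/k)^{1/a}\log\log(n/k)$. This is eventually greater than $n$ if $a<1$, and less than $n$ if $a>1$. ∎

**Corollary 5.3 (Worst-case shift).** *Let $\kappa_*(n,k)$ be finite and let $\alpha>0$. IC($k$) completes on $A+\alpha I$ for every SPD matrix $A$ of order $n$ with $\|A\|\le1$ if and only if $\alpha\ge1/(\kappa_*(n,k)-1)$.*

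*Proof.* Sufficiency follows from $\kappa_2(A+\alpha I)<1+1/\alpha$. If $1+1/\alpha>\kappa_*(n,k)$, choose an SPD matrix $B$ of order $n$ with $\kappa_2(B)<1+1/\alpha$ on which IC($k$) breaks down. Scale it so that $\|B\|=1+\alpha$. Then $A=B-\alpha I$ is SPD with norm $1$. ∎

Relative to $\|A\|$, the worst-case shift is thus of order $n^{1/4}$ for IC(0) and $n^{1/6}$ for IC(1). Under the assumptions of Corollary 5.2(ii), it is asymptotic to $\pi^{-2}\log(n/k)$. The argument based on diagonal dominance gives $\sqrt n$ at every level.

## 6. Conclusions

We have determined, up to a factor polynomial in $k+2$, the smallest order at which IC($k$) can break down on an SPD matrix with a given bound on its condition number. Two mechanisms account for it.

*Fixed levels.* Discarding entries removes cancellation from a block of the factor and can greatly increase its norm. For large $n$, this allows breakdown once $\kappa-1$ is of order $n^{-1/(2k+4)}$, and the exponent is sharp.

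*High levels.* A well-conditioned triangular factor can have exponentially ill-conditioned principal submatrices, and the level rule can select one of them. For any fixed $\kappa>1$, a level proportional to $n$ may then be needed, and the failing levels can form any finite set. Irregular dependence on $k$ of the kind reported in [15] therefore does not require ill conditioning or rounding errors.

These are worst-case results for a fixed ordering. The examples contain very small entries whose only role is to determine the pattern, and the constants in Theorem 3.4 are too large for it to serve as a practical test. We have not removed the factor $k+2$ between the bounds in Theorem 5.1(ii), nor determined how far a good reordering can raise the thresholds.
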